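# Approximate Model Predictive Control with Kernel-based Methods: Sample Complexity Linear in the State Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm ALKIA-X approximates a model predictive control (MPC) law on the $n$-dimensional unit cube up to a uniform error $\bar\epsilon$ with $\mathcal O((L/\bar\epsilon)^n)$ samples. Its analysis assumes that the law is $L$-Lipschitz in the maximum norm and lies in the reproducing kernel Hilbert space (RKHS) of a radial kernel. A bound on either the Lipschitz constant or the RKHS norm alone leaves the problem exponentially hard in $n$. We show that the two bounds together do not.

Let $\bar\Gamma$ bound the RKHS norm. For every radial kernel and every length scale, a deterministic algorithm guarantees the error $\bar\epsilon$ with $n^{\mathcal O((L/\bar\epsilon)^2\ln(\bar\Gamma/\bar\epsilon))}$ samples. For Gaussian scale mixtures, which include the squared-exponential and Matérn kernels, a randomized algorithm needs a number of samples that is linear in $n$ and, for fixed $L/\bar\epsilon$, polynomial in $\bar\Gamma/\bar\epsilon$. Lower bounds show that the deterministic exponent is optimal up to a constant factor and that linear growth is optimal for randomized algorithms.

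## Notations

The letter $C$ denotes positive absolute constants, and $C_\nu$ denotes constants that depend only on the Matérn smoothness $\nu$. Both may change from line to line. They never depend on the dimension or the length scale. We write $\gamma$ for a standard Gaussian vector in $\mathbb R^n$, and $f_X$ for the vector of values of $f$ on a list of points $X$.

# 1 Introduction

We first recall the result to be improved and the literature around it, and then state our results.

## 1.1 Motivation

An MPC law $f$ is defined through a nonlinear program, so every evaluation is expensive. If the MPC is robust to input disturbances of size $\bar\epsilon$, its closed-loop guarantees carry over to any explicit function $h$ with

$$|f(x)-h(x)|\le\bar\epsilon\quad\forall x\in\mathcal X \tag{1.1}$$

(cf. [4]). Tokmak [1, Theorem 4] shows that ALKIA-X achieves (1.1) on the unit cube with $N=\mathcal O((L/\bar\epsilon)^n)$ samples. That theorem assumes that $f$ is Lipschitz and belongs to the RKHS of a radial kernel. It also assumes that the power function of a cube peaks at its center and that a heuristic extrapolation bounds the local RKHS norms. Higher-dimensional problems are left there as future work. We determine how the number of samples has to grow with $n$.

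## 1.2 Related Work

**Approximate MPC.** The journal version [2] of [1] also samples on equidistant grids, and therefore uses at least $2^n$ samples. Wenzel, Tokmak, and Fiedler [3] base the estimation of the RKHS norm on superconvergence. They note that their need for dense grids limits the method to low dimensions.

**Error bounds.** For the Lipschitz class, a grid of about $(L/2\bar\epsilon)^n$ points is optimal [5]. For a fixed dimension and a fixed smooth kernel, better rates in $\bar\epsilon$ are classical, with constants that depend on both [6]. Greedy sampling transfers decay rates of widths to sampling errors [7], [8], [9]. This does not help when the widths of the RKHS ball themselves suffer from the curse of dimensionality.

**High-dimensional approximation.** Dimension-free rates for Gaussian kernels are known in $L^2$ [10], but they do not imply (1.1). Two results on the uniform norm are closest to ours. Chen, Long, and Wu [11] obtain polynomial sample bounds for dot-product kernels on the sphere, provided that the spectrum decays at a dimension-independent rate. Kunsch [12] obtains randomized complexity $\mathcal O(\bar\epsilon^{-2}n\ln n)$ in periodic tensor product spaces, using general linear functionals as information. We use only function values and assume no spectral decay. A threshold at $n\approx(L/\bar\epsilon)^2$, similar to the one below, occurs in $L^2$ approximation by random ReLU features [13].

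**Techniques.** Section 3 adapts the greedy selection of reduced basis methods [7]. Section 4 combines a low-degree expansion in the spirit of [14] with random colorings [15], Babenko's multipliers for bounded analytic functions [16], and the median of means [17]. Section 5 uses the eigenvalue argument of [18].

## 1.3 Contributions

Given bounds $L$ and $\bar\Gamma$ on the Lipschitz constant and the RKHS norm, define

$$q=\frac{L}{\bar\epsilon},\qquad B=\frac{\bar\Gamma}{\bar\epsilon},\qquad D=q^2\min\{n,\ln B\}. \tag{1.2}$$

Enlarging the bounds if necessary, we assume $q\ge1$ and $B\ge e$. The table lists our bounds on the number of samples for (1.1).

| Setting | Sufficient | Necessary for some kernel |
|---|---|---|
| ALKIA-X [1] | $\mathcal O(q^n)$ | |
| deterministic, $D\le n$ | $(en/D)^{CD}$ | $(en/D)^{D/C}$ |
| deterministic or randomized, $D\ge n$ | $(CD/n)^{n/2}$ | $(D/(Cn))^{n/2}$ |
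| randomized, Gaussian scale mixtures | $n\,B^{Cq^2\ln(2q)}$ | $n/2$ for large $n$ |
| randomized, all radial kernels | $(nB)^{Cq^2\ln(2q)}$ | |

The upper bounds are Theorems 1 and 2 and Corollary 1. The lower bounds are Theorem 3 and Proposition 4, and they require $q$ and $B$ to exceed fixed constants. To our knowledge, no subexponential bound was previously known for this class of functions.

We need neither the assumption on the power function nor the extrapolation heuristic [1, Assumptions 3 and 9]. In place of the heuristic, our algorithms take $\bar\Gamma$ as an input, as in [1, Assumption 5], and they also take $L$. Remark 3 shows that neither input can be omitted.

## 1.4 Outline

Section 2 fixes the setting. Sections 3 and 4 treat the deterministic and the randomized algorithm. Section 5 proves the lower bounds, and Section 6 concludes.

# 2 Background on Radial Kernels and Local Means

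This section collects the assumptions and some standard facts on kernels (cf. [6]). After a translation, the domain is $\mathcal X=[-\frac12,\frac12]^n$. Evaluations of $f$ are noise-free.

**Assumption 1.** *The kernel $k(x,x')=\widetilde k(\|x-x'\|_2)$ is continuous and positive semidefinite on $\mathbb R^n$, and $\widetilde k(0)=1$.*

In contrast to [1], we ask for positive definiteness on all of $\mathbb R^n$, and we do not ask for monotonicity. The kernel, including its length scale, may depend on $n$.

**Assumption 2.** *The ground truth lies in the RKHS $H_k$ on $\mathcal X$, with $\|f\|_k\le\bar\Gamma$. Moreover, $|f(x)-f(x')|\le L\|x-x'\|_\infty$ for all $x,x'\in\mathcal X$.*

By Bochner's theorem, $k$ is the Fourier transform of a rotation-invariant probability measure $\Lambda$. For a finite complex measure $\sigma$ on $\mathcal X$, let $\hat\sigma(\omega)=\int e^{i\omega^\top x}d\sigma(x)$. Then

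$$\Big|\int f\,d\sigma\Big|\le\|f\|_k\|\sigma\|_k,\qquad \|\sigma\|_k^2:=\iint k\,d\sigma\,d\bar\sigma=\int|\hat\sigma|^2d\Lambda. \tag{2.1}$$

Conversely, if a function $u$ satisfies $|\int u\,d\sigma|\le A\|\sigma\|_k$ for all finitely supported $\sigma$, then $u\in H_k$ and $\|u\|_k\le A$.

We write $G_t(x,x')=\exp(-t\|x-x'\|_2^2)$ for the squared-exponential (SE) kernel in any dimension. By (2.1),

$$|u(x)-u(x')|\le\sqrt{2t}\,\|u\|_{G_t}\|x-x'\|_2. \tag{2.2}$$

The Matérn kernel with smoothness $\nu$ and length scale $t_0^{-1/2}$ is

$$k=\int_0^\infty G_{st_0}\,p_\nu(s)\,ds, \tag{2.3}$$

where $p_\nu$ is the probability density proportional to $s^{-\nu-1}e^{-\nu/(2s)}$.

For an integer $M\ge2$, divide $[-\frac12,\frac12]$ into equal intervals $I_1,\dots,I_M$, and let $\rho_a$ be the uniform distribution on $I_a$. Each $c\in\{1,\dots,M\}^n$ defines a closed local cube $\mathcal X_c=\prod_i I_{c_i}$ with uniform distribution $\rho_c=\bigotimes_i\rho_{c_i}$. The *local mean* $\mu_c=\int f\,d\rho_c$ satisfies

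$$|f(x)-\mu_c|\le L/M\quad\forall x\in\mathcal X_c. \tag{2.4}$$

Both of our algorithms estimate all $M^n$ local means, although for large $n$ almost no local cube contains a sample. At a point shared by several cubes, any of their estimates may be used.

# 3 Greedy Sampling of Local Means

Here we construct the deterministic algorithm. Section 3.1 gives a computable error bound and shows that the local means are close to a low-dimensional family of functionals. Section 3.2 states the algorithm, and Section 3.3 bounds its number of samples.

## 3.1 Guaranteed Error Bounds

Let $k_c=\int k(\cdot,y)\,d\rho_c(y)$, so that $\mu_c=\langle f,k_c\rangle_k$ and $\|k_c\|_k\le1$. Consider a list $X=(x_1,\dots,x_N)$, with repetitions allowed. Let $K_X$ be its covariance matrix and $k_{c,X}$ the vector of values of $k_c$ on $X$. Define

$$A_X=I+\sum_{i=1}^Nk(\cdot,x_i)\otimes k(\cdot,x_i),\qquad Q_X(c)^2=\langle k_c,A_X^{-1}k_c\rangle_k,$$

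$$h_c=f_X^\top(K_X+I)^{-1}k_{c,X}. \tag{3.1}$$

The matrix $K_X+I$ has spectral condition number at most $N+1$.

**Lemma 1.** *Let Assumptions 1 and 2 hold. Then $|\mu_c-h_c|\le Q_X(c)\|f\|_k$.*

*Proof.* Let $S$ be the sampling operator $u\mapsto u_X$. Then $A_X=I+S^*S$ and $A_X^{-1}=I-S^*(K_X+I)^{-1}S$. Hence $\mu_c-h_c=\langle f,A_X^{-1}k_c\rangle_k$. The claim follows from $A_X^{-2}\preceq A_X^{-1}$. ∎

The formula for $A_X^{-1}$ also shows that $Q_X(c)$ and the function $A_X^{-1}k_c$ can be computed from the kernel alone.

**Proposition 1.** *Let Assumption 1 hold and let $1\le b\le n/48$. Set $R^2=192M^2b$ and $J=\lceil6R\min\{R,\sqrt n\}\rceil$. There is a subspace $W\subseteq H_k$ with $\dim W\le\binom{n+J}{n}$ such that $\operatorname{dist}(k_c,W)\le e^{-b}$ for all $c$.*

*Proof.* **Part 1:** We show that averaging removes the frequencies above $R$. The inequality $\sin^{-2}u\ge u^{-2}+\frac13$ follows from the Laurent series for $|u|<\pi$, and it is trivial for $u^2\ge\frac32$. It gives

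$$|\hat\rho_c(\omega)|^2=\prod_i\frac{\sin^2(\omega_i/2M)}{(\omega_i/2M)^2}\le\psi(\omega):=\prod_i\Big(1+\frac{\omega_i^2}{12M^2}\Big)^{-1}.$$

The direction $\theta=\gamma/\|\gamma\|_2$ is uniform on the sphere. It is independent of the event $\|\gamma\|_2^2\le2n$, which has probability at least $\frac12$. Put $s=8b/n\le\frac16$. Since $\psi$ decreases along rays, every $r\ge R$ satisfies

$$\mathbb E\psi(r\theta)\le2\,\mathbb E\psi\Big(\frac{R\gamma}{\sqrt{2n}}\Big)=2\Big(\mathbb E\frac1{1+s\gamma_1^2}\Big)^n\le2(1-s+3s^2)^n\le2e^{-4b}.$$

By rotation invariance of $\Lambda$,

$$\int_{\|\omega\|_2>R}|\hat\rho_c|^2d\Lambda\le2e^{-4b}. \tag{3.2}$$

**Part 2:** We approximate the low frequencies by polynomials. Let $T_c$ be the Taylor polynomial of $\hat\rho_c$ of degree $J-1$. By Jensen's inequality,

$$|\hat\rho_c(\omega)-T_c(\omega)|^2\le J!^{-2}\int|\omega^\top y|^{2J}d\rho_c(y).$$

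We use $\|y\|_2^2\le n/4$, $J!\ge(J/e)^J$, and

$$\mathbb E\theta_1^{2J}=\prod_{i=0}^{J-1}\frac{2i+1}{n+2i}\le\min\{1,J/n\}^J.$$

These yield

$$\int_{\|\omega\|_2\le R}|\hat\rho_c-T_c|^2d\Lambda\le\Big(\frac{e^2R^2\min\{n,J\}}{4J^2}\Big)^J\le e^{-J}\le e^{-4b}. \tag{3.3}$$

The second inequality holds because $J\ge6R^2$ or $J\ge6R\sqrt n$.

**Part 3:** The map $k(\cdot,y)\mapsto e^{i\omega^\top y}$ embeds $H_k$ isometrically into the complex space $L^2(\Lambda)$, viewed as a real Hilbert space. It sends $k_c$ to $\hat\rho_c$. Let $V$ be the real span of the functions $(i\omega)^\alpha\mathbf 1_{\{\|\omega\|_2\le R\}}$ with $|\alpha|<J$. By (3.2) and (3.3), $\operatorname{dist}(\hat\rho_c,V)^2\le3e^{-4b}\le e^{-2b}$. Take for $W$ the orthogonal projection of $V$ onto the embedded copy of $H_k$. ∎

## 3.2 Pseudo Algorithm

Algorithm 1 repeatedly picks a local cube whose mean is still uncertain and places a batch of samples in it. All points are chosen before $f$ is evaluated.

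**Algorithm 1** Greedy sampling of local means

**Require:** $f$, $k$, $M$, $\delta$

1. Initialize $X$ as the empty list.
2. While there is a $c$ with $Q_X(c)>3\delta$, fix such a $c$ and repeat the following $\lceil\delta^{-2}\rceil$ times: append to $X$ a maximizer of $A_X^{-1}k_c$ over $\mathcal X_c$.
3. Evaluate $f$ on $X$.
4. Return $h$, where $h(x)=h_c$ for $x\in\mathcal X_c$ (cf. (3.1)).

If $\ln(6B)\le n/48$, our deterministic method is Algorithm 1 with $M=\lceil2q\rceil$ and $\delta=1/(6B)$. Otherwise, it samples the centers of $\lceil q/2\rceil^n$ equal cubes and returns the piecewise constant interpolant.

## 3.3 Theoretical Analysis

**Theorem 1.** *Let Assumptions 1 and 2 hold. Then the deterministic method terminates, its output satisfies (1.1), and*

$$N\le\begin{cases}(en/D)^{CD}&\text{if }D\le n,\\[2pt](CD/n)^{n/2}&\text{if }D\ge n.\end{cases} \tag{3.4}$$

*Proof.* **Part 1:** Suppose that $\ln(6B)>n/48$. The grid achieves (1.1) by Lipschitz continuity. Since $\ln(6B)\le3\ln B$, we have $D\ge q^2n/144$, and so $N\le q^n\le(144D/n)^{n/2}$. If $D\le n$, this is at most $12^n\le12^{144D}$. Thus (3.4) holds. From now on, let $b=\ln(1/\delta)\le n/48$.

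**Part 2:** We analyze one batch. The function $u=A_X^{-1}k_c$ has mean $Q^2:=Q_X(c)^2$ on $\mathcal X_c$, so its maximizer $y$ satisfies $u(y)\ge Q^2$. By the Sherman–Morrison formula, appending $y$ lowers $Q^2$ by

$$\frac{u(y)^2}{1+\langle k(\cdot,y),A_X^{-1}k(\cdot,y)\rangle_k}\ge\frac{Q^4}2.$$

Hence $Q^{-2}$ grows by at least $\frac12$ in each step. At the end of the batch, $Q^2\le2\delta^2$.

**Part 3:** We count the batches. Let $X$ and $X'$ be the lists before and after a batch, and set $E=A_X^{-1}-A_{X'}^{-1}$. Then $0\preceq E\preceq I$, and $\|E^{1/2}k_c\|_k^2\ge7\delta^2$ by Part 2. Let $\Pi$ be the orthogonal projection onto the space $W$ of Proposition 1. Then

$$\|E^{1/2}\Pi k_c\|_k\ge(\sqrt7-1)\delta\ge\delta.$$

As $\|k_c\|_k\le1$, it follows that $\operatorname{tr}(\Pi E\Pi)\ge\delta^2$. The operators $E$ of successive batches telescope to a sum that is at most $I$. There are therefore at most $\delta^{-2}\dim W$ batches, and

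$$N\le2e^{4b}\binom{n+J}{n}. \tag{3.5}$$

In the present case, $D=q^2\ln B$, $b\le3\min\{D,n\}$, and $J\le C\min\{D,\sqrt{nD}\}$. If $D\le n$, the binomial coefficient is at most $(2en/D)^{CD}$. If $D\ge n$, it is at most $(e(n+J)/n)^n\le(CD/n)^{n/2}$. This proves (3.4).

**Part 4:** At termination, (2.4) and Lemma 1 give

$$|f(x)-h(x)|\le L/M+3\delta\|f\|_k\le\bar\epsilon\quad\forall x\in\mathcal X. \tag{3.6}$$

∎

In particular, the number of samples is subexponential in $n$ whenever $q^2\ln B=o(n)$. For fixed $q$, this allows RKHS norms as large as $\bar\epsilon\,e^{o(n)}$.

# 4 Randomized Sampling of Local Means

The degree of the polynomial in Theorem 1 grows with the required accuracy. Moreover, Algorithm 1 searches over all local cubes. Randomization removes both drawbacks. Section 4.1 approximates each local mean by a sum whose length does not depend on $n$. Section 4.2 estimates each term, with a moment bound that does not depend on $n$ either. Sections 4.3 and 4.4 state and analyze the algorithm.

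**Assumption 3.** *The kernel is a Gaussian scale mixture, i.e., $k=\int G_t\,d\chi(t)$ for a probability measure $\chi$ on $[0,\infty)$.*

By Schoenberg's theorem [19], this holds exactly if $\widetilde k$ satisfies Assumption 1 in every dimension. It covers the SE kernel and the Matérn kernels, which are the kernels considered in [1].

## 4.1 Expansion around a Reference Distribution

Set $Z=144M^3$. Let $\mathcal P$ be the set of distributions $\zeta=\sum_{a=1}^M(z_a/Z)\rho_a$ with positive integers $z_a$ that sum to $Z$. It has at most $Z^M$ elements.

We assign a reference distribution $\zeta(c)\in\mathcal P$ to each local cube. Let $p_a$ be the fraction of indices $i$ with $c_i=a$. Put $z_a=1+\lfloor(Z-M)p_a\rfloor$, and then increase $z_1$ until the sum is $Z$. Since $z_a/Z\ge(1-M/Z)p_a$, we have

$$\sum_a|z_a/Z-p_a|\le2M/Z. \tag{4.1}$$

With $\zeta=\zeta(c)$ and $\xi_i=\rho_{c_i}-\zeta$, consider the polynomial

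$$\Phi_c(z)=\int f\,d\bigotimes_{i=1}^n(\zeta+z\xi_i)=\sum_{j\ge0}\alpha_j(c)z^j. \tag{4.2}$$

It satisfies $\Phi_c(1)=\mu_c$.

**Proposition 2.** *Let Assumptions 2 and 3 hold and let $0<\delta\le1/e$. Set*

$$r^2=1+\frac1{48M^2},\qquad J=\lceil100M^2\ln(1/\delta)\rceil,\qquad w_j=1-r^{2(j-J)}. \tag{4.3}$$

*Then $\big|\mu_c-\sum_{j<J}w_j\alpha_j(c)\big|\le\delta\|f\|_k$ for all $c$.*

*Proof.* **Part 1:** We show that $|\Phi_c(z)|\le\|f\|_k$ for $|z|=r$. Fix $t\ge0$ and set $\kappa=1-e^{-t}$. By concavity, the one-dimensional SE kernel satisfies

$$\kappa(y-y')^2\le1-G_t(y,y')\le\kappa\qquad\text{for }|y-y'|\le1. \tag{4.4}$$

Write $\|\cdot\|_t$ and $\langle\cdot,\cdot\rangle_t$ for the norm and inner product (2.1) of measures with respect to this kernel. The lower bound in (4.4) gives $\|\rho_a\|_t^2\le1-\kappa/(6M^2)$. Each $\xi_i$ has total mass zero, so the upper bound in (4.4) and (4.1) give

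$$\|\xi_i\|_t^2\le4\kappa,\qquad\Big|\Big\langle\zeta,\frac1n\sum_i\xi_i\Big\rangle_t\Big|\le\frac{2M\kappa}Z.$$

Next, we average the identity

$$\|\zeta+z\xi_i\|_t^2=\|\rho_{c_i}\|_t^2+2(\operatorname{Re}z-1)\langle\zeta,\xi_i\rangle_t+(r^2-1)\|\xi_i\|_t^2$$

over $i$. Since $|\operatorname{Re}z-1|\le3$, we obtain

$$\frac1n\sum_i\|\zeta+z\xi_i\|_t^2\le1-\frac{\kappa}{6M^2}+\frac{12M\kappa}Z+\frac{4\kappa}{48M^2}=1.$$

The kernel $G_t$ is a product over the coordinates. By the inequality of arithmetic and geometric means,

$$\Big\|\bigotimes_i(\zeta+z\xi_i)\Big\|_{G_t}^2=\prod_i\|\zeta+z\xi_i\|_t^2\le1.$$

Integrating with respect to $\chi$ and applying (2.1) proves the claim.

**Part 2:** Comparing Fourier coefficients gives

$$\mu_c-\sum_{j<J}w_j\alpha_j(c)=\frac{r^{-J}}{2\pi}\int_0^{2\pi}\Phi_c(re^{i\phi})\,e^{-iJ\phi}\sum_{l\in\mathbb Z}r^{-|l|}e^{il\phi}\,d\phi.$$

The last sum is the Poisson kernel, which is nonnegative and has mean one. By Part 1, the right-hand side is at most $r^{-J}\|f\|_k$ in modulus. Finally, $\ln r\ge1/(100M^2)$, and so $r^{-J}\le\delta$. ∎

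## 4.2 Estimating the Coefficients

Fix $\zeta\in\mathcal P$ and $j\ge1$. Give each coordinate one of $j$ colors, independently and uniformly, and let $S_1,\dots,S_j$ be the color classes. Independently, draw two points $y,y'$ from $\zeta^{\otimes n}$. For $\mathcal I\subseteq\{1,\dots,j\}$, let $y^{\mathcal I}$ agree with $y$ on the classes $S_l$ with $l\in\mathcal I$, and with $y'$ elsewhere. For cubes with $\zeta(c)=\zeta$, define

$$\Delta f=\sum_{\mathcal I}(-1)^{j-|\mathcal I|}f(y^{\mathcal I}),\qquad Y_c=\prod_{l=1}^j\sum_{i\in S_l}g_{c_i}(y_i),\qquad U_j(c)=\frac{j^j}{j!}\,\Delta f\cdot Y_c, \tag{4.5}$$

where $g_a=\mathbf 1_{I_a}/\zeta(I_a)-1$. For $j=0$, set $U_0(c)=f(y)$. The same $2^j$ evaluations of $f$ serve all cubes with reference distribution $\zeta$.

Each factor of $Y_c$ is of order $\sqrt{|S_l|}$. The next lemma shows that $\Delta f$ is small enough to cancel this growth.

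**Lemma 2.** *Let Assumptions 2 and 3 hold. For every fixed coloring with nonempty classes,*

$$\mathbb E(\Delta f)^2\le\|f\|_k^2\prod_{l=1}^j\frac{(26M^2)^2}{|S_l|}.$$

*Proof.* **Part 1:** We first treat a single class of size $d$. Let $T$ be the integral operator of the one-dimensional kernel $G_t$ on $L^2(\zeta)$. Let $P_d$ be the projection onto the mean-zero functions in $L^2(\zeta^{\otimes d})$. We claim that

$$\|P_dT^{\otimes d}P_d\|\le313M^4/d\quad\text{for all }t\ge0. \tag{4.6}$$

The operator $T$ is positive semidefinite with trace one, so (4.6) is trivial for $d\le3$. Let $d\ge4$, and let $\lambda$ be the largest eigenvalue of $T$, with normalized eigenfunction $\varphi$.

On the orthogonal complement of $\varphi^{\otimes d}$, the norm of $T^{\otimes d}$ is at most $\lambda^{d-1}(1-\lambda)\le1/d$. Furthermore, $\|P_d\varphi^{\otimes d}\|^2=1-(\mathbb E\varphi)^{2d}\le d\operatorname{Var}\varphi$. Thus

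$$\|P_dT^{\otimes d}P_d\|\le\frac1d+d\lambda^d\operatorname{Var}\varphi.$$

By (4.4), the function $\lambda\varphi=T\varphi$ differs from the constant $\mathbb E\varphi$ by at most $\kappa$. Hence $\lambda^2\operatorname{Var}\varphi\le\kappa^2$. The distribution $\zeta$ has variance at least $1/(12M^2)$, so (4.4) also gives

$$\lambda^2\le\iint G_t^2\,d\zeta\,d\zeta\le\iint G_t\,d\zeta\,d\zeta\le1-\frac\kappa{6M^2}.$$

Using $d-2\ge d/2$ and $u^2e^{-u}\le4/e^2$ for $u\ge0$, we conclude that

$$d\lambda^d\operatorname{Var}\varphi\le d\kappa^2e^{-d\kappa/(24M^2)}\le312M^4/d.$$

This proves (4.6).

**Part 2:** Let $P=\bigotimes_lP_{|S_l|}$, where factor $l$ acts on the coordinates in $S_l$. On one class of size $d$, the map $u\mapsto u(y)-u(y')$ has Gram operator $2P_d$. Taking tensor products gives $\mathbb E(\Delta f)^2=2^j\|Pf\|^2$.

Let $T_k=\int T^{\otimes n}d\chi(t)$ be the integral operator of $k$ on $L^2(\zeta^{\otimes n})$. By (2.1), $\langle f,Pu\rangle^2\le\|f\|_k^2\langle Pu,T_kPu\rangle$ for every $u\in L^2(\zeta^{\otimes n})$. Therefore,

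$$\|Pf\|^2\le\|f\|_k^2\sup_t\|PT^{\otimes n}P\|\overset{(4.6)}{\le}\|f\|_k^2\prod_l\frac{313M^4}{|S_l|}.$$

The claim follows from $2\cdot313\le26^2$. ∎

**Proposition 3.** *Let Assumptions 2 and 3 hold. For all $j\ge0$ and all $c$,*

$$\mathbb EU_j(c)=\alpha_j(c),\qquad\big(\mathbb E|U_j(c)|^{4/3}\big)^{3/4}\le M^{19j}\|f\|_k.$$

*Proof.* The case $j=0$ follows from (4.2) and $|f|\le\|f\|_k$. Let $j\ge1$.

**Part 1:** The function $g_{c_i}$ is the density of $\xi_i$ with respect to $\zeta$, and it has mean zero. Condition on the coloring. If $l\notin\mathcal I$, then factor $l$ of $Y_c$ is independent of $f(y^{\mathcal I})$ and of the other factors, so that term has expectation zero. Consequently,

$$\mathbb E[\Delta f\cdot Y_c]=\mathbb E[f(y)Y_c]=\sum_S\int f\,d\Big(\bigotimes_{i\in S}\xi_i\otimes\bigotimes_{i\notin S}\zeta\Big),$$

where $S$ runs over the sets containing exactly one coordinate of each color. A given set of size $j$ has this property with probability $j!/j^j$. Averaging over the coloring and comparing with (4.2) proves the first claim.

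**Part 2:** Condition on the coloring again. If a class is empty, then $U_j(c)=0$. Otherwise, $|g_a|\le Z$ and independence give $\mathbb EY_c^4\le\prod_l(3|S_l|^2Z^4)$. We apply Hölder's inequality with $\frac34=\frac12+\frac14$, Lemma 2, and $j^j/j!\le e^j$. The class sizes cancel, and

$$\big(\mathbb E|U_j(c)|^{4/3}\big)^{3/4}\le\big(e\cdot26M^2\cdot3^{1/4}Z\big)^j\|f\|_k\le(2^{14}M^5)^j\|f\|_k.$$

This holds for every coloring, and $2^{14}M^5\le M^{19}$. ∎

## 4.3 Pseudo Algorithm

For a failure probability $\beta\in(0,1)$, take $J$ and $w_j$ from (4.3), and set

$$n_1=\big\lceil(16M^{19J}/\delta)^4\big\rceil,\qquad n_2=\big\lceil8(n\ln M+\ln(1/\beta))\big\rceil.$$

**Algorithm 2** Randomized sampling: offline learning

**Require:** $f$, $M$, $\delta$, $\beta$

1. For each $\zeta\in\mathcal P$, perform $n_2$ groups of $n_1$ trials, all independent.
2. In each trial and for each $j=0,\dots,J-1$, draw the random objects of Section 4.2 and evaluate $f$ at the resulting $2^j$ points.
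3. Store the draws and the function values.

**Algorithm 3** Randomized sampling: online evaluation

**Require:** $x$, the stored data

1. Find $c$ with $x\in\mathcal X_c$, and compute $\zeta(c)$.
2. For each trial belonging to $\zeta(c)$, compute $V(c)=\sum_{j<J}w_jU_j(c)$.
3. Average $V(c)$ within each group.
4. Return the median of the $n_2$ averages as $h(x)$.

Neither algorithm uses the kernel or solves a linear system. One online evaluation takes $\mathcal O(nN)$ arithmetic operations.

## 4.4 Theoretical Analysis

**Theorem 2.** *Let Assumptions 2 and 3 hold, and set $M=\lceil2q\rceil$ and $\delta=1/(4B)$. Then Algorithm 2 uses*

$$N\le\big(n+\ln(1/\beta)\big)\,B^{Cq^2\ln(2q)} \tag{4.7}$$

*samples. With probability at least $1-\beta$, the function $h$ of Algorithm 3 satisfies (1.1), simultaneously for all $x\in\mathcal X$.*

*Proof.* **Part 1:** We bound the error. Fix $c$. Since $0\le w_j\le1$, Proposition 3 bounds the $L^{4/3}$ norm of $V(c)$ by $M^{19J}\|f\|_k$.

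The von Bahr–Esseen inequality [20] states that $\mathbb E|\sum_iW_i|^p\le2\sum_i\mathbb E|W_i|^p$ for independent centered random variables $W_i$ and $1\le p\le2$. With $p=4/3$, it shows that a group average $\bar V$ satisfies

$$\mathbb E|\bar V-\mathbb EV(c)|\le4n_1^{-1/4}M^{19J}\|f\|_k\le\tfrac14\delta\|f\|_k.$$

By Markov's inequality, $|\bar V-\mathbb EV(c)|>\delta\|f\|_k$ has probability at most $\frac14$. By Hoeffding's inequality, this happens for at least half of the groups with probability at most $e^{-n_2/8}\le\beta M^{-n}$.

We now take a union bound over the $M^n$ local cubes and apply (2.4) and Propositions 2 and 3. With probability at least $1-\beta$,

$$|f(x)-h(x)|\le L/M+2\delta\|f\|_k\le\bar\epsilon\quad\forall x\in\mathcal X. \tag{4.8}$$

**Part 2:** We count the samples. We have $N\le Z^M2^Jn_1n_2$, where $Z^M\le M^J$ and $1/\delta\le e^J$. Hence $N\le(n+\ln(1/\beta))M^{CJ}$. Since $M\le3q$ and $J\le Cq^2\ln B$, this gives (4.7). ∎

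For general radial kernels, the number of samples remains polynomial in both $n$ and $B$.

**Corollary 1.** *Let Assumptions 1 and 2 hold. A randomized algorithm achieves (1.1) with probability at least $1-\beta$ using at most $(1+\ln(1/\beta))(nB)^{Cq^2\ln(2q)}$ samples.*

*Proof.* For $n\le2$, use the grid of Section 3.2. Otherwise, let $d=n-2$. Fix the last two coordinates at the centers of $\lceil q\rceil^2$ equal squares. By Lipschitz continuity, it suffices to approximate $f$ up to $\bar\epsilon/2$ on each of these slices.

The uniform distribution on a centered sphere in $\mathbb R^n$ projects to the uniform distribution on a centered ball in $\mathbb R^d$. The spectral measure of $k$ on a slice is therefore a mixture of uniform distributions on balls. By Stirling's formula, the uniform density on a ball of radius $r>0$ is at most $C\sqrt d$ times the density of $\mathcal N(0,r^2I/d)$.

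Replacing each ball by this Gaussian gives a kernel $k'$ that satisfies Assumption 3, with $\|\sigma\|_k^2\le C\sqrt n\,\|\sigma\|_{k'}^2$ for measures on a slice. By (2.1) and its converse, the restriction of $f$ has $k'$-norm at most $Cn^{1/4}\bar\Gamma$. Apply Theorem 2 on each slice, with failure probability $\beta/\lceil q\rceil^2$. ∎

**Remark 1.** Algorithm 2 does not use the kernel, so Theorem 2 only requires $\|f\|_k\le\bar\Gamma$ for *some* Gaussian scale mixture $k$. For example, it applies to every $L$-Lipschitz function $\sum_ia_iG_{t_i}(\cdot,x_i)$ with $\sum_i|a_i|\le\bar\Gamma$, with arbitrary centers and widths. To see this, take $\chi$ proportional to $\sum_i|a_i|\delta_{t_i}$.

**Remark 2.** The first inequalities in (3.6) and (4.8) hold with the true Lipschitz constant and the true RKHS norm. The bounds $L$ and $\bar\Gamma$ serve only to choose $M$ and $\delta$.

# 5 Lower Bounds on the Number of Samples

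We now show that the upper bounds cannot be improved much. Algorithms may be adaptive and may know $k$, $L$, and $\bar\Gamma$. A deterministic algorithm is *correct* if it achieves (1.1) for every $f$ satisfying Assumption 2. A randomized algorithm is *correct* if, for each such $f$, it achieves (1.1) with probability at least $\frac23$. Section 5.1 constructs hard functions, and Section 5.2 derives the bounds.

## 5.1 Flat Bumps Made of Narrow Gaussians

Narrow Gaussians are hard to detect, but they are too steep for Assumption 2. We use the available RKHS norm to combine them into a flatter bump.

Fix $\nu>0$ and let $p_0=\min_{[1,4]}p_\nu\in(0,\frac13]$. Assume that $B\ge B_\nu:=\max\{e^5,16/p_0\}$, and set

$$m=\min\{n,\lfloor\tfrac15\ln B\rfloor\},\qquad\tau=\frac{q^2}{64n},\qquad t_0=m\tau. \tag{5.1}$$

Then $9^m\le\sqrt B$ and $D/640\le nt_0\le D/64$. Let $k$ be the Matérn kernel (2.3) with this $t_0$. The Bernstein polynomial of degree $2m$ of the function $(2u-1)_+$ is

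$$F(u)=\sum_{j=m}^{2m}\frac{j-m}m\binom{2m}ju^j(1-u)^{2m-j}=\sum_{j=m}^{2m}F_ju^j.$$

It satisfies $F(1)=1$, $0\le F'\le2$ on $[0,1]$, and $\sum_j|F_j|\le9^m$. For $z\in\mathcal X$, define

$$\varphi_z(x)=\int_1^2F(G_{s\tau}(x,z))\,ds=\int_1^4a(s)\,G_{st_0}(x,z)\,ds, \tag{5.2}$$

where $a=\sum_jF_j\frac mj\mathbf 1_{[j/m,\,2j/m]}$. Both $\sup|a|$ and $\int|a|$ are at most $9^m$.

We have $\varphi_z(z)=1$. The function $G_t(\cdot,z)$ has Euclidean Lipschitz constant $\sqrt{2t/e}$, so that of $\varphi_z$ is at most $3\sqrt\tau$. By (2.1), its converse, (2.3), and the Cauchy–Schwarz inequality,

$$\Big\|\int_1^4a(s)u_s\,ds\Big\|_k\le\frac{9^m}{\sqrt{p_0}}\qquad\text{whenever }\|u_s\|_{G_{st_0}}\le1\text{ for all }s. \tag{5.3}$$

Call $v$ a *corrector at $z$* if $|v(z)|\le0.3$, $\|v\|_k\le9^m/\sqrt{p_0}$, and $v$ has Euclidean Lipschitz constant at most $\sqrt\tau$.

**Lemma 3.** *If $v$ is a corrector at $z$, then $f_z=2\bar\epsilon(\varphi_z-v)$ satisfies Assumption 2, and $f_z(z)>\bar\epsilon$.*

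*Proof.* We have $f_z(z)\ge1.4\bar\epsilon$. The Lipschitz constant in the maximum norm is at most $8\bar\epsilon\sqrt{n\tau}=L$. By (5.3), $\|f_z\|_k\le4\bar\epsilon\sqrt{B/p_0}\le\bar\Gamma$. ∎

The next lemma provides a corrector that makes the bump compactly supported.

**Lemma 4.** *Let $k_1$ be the kernel (2.3) on $\mathbb R^n$ with $t_0=1$. There are a constant $A_\nu$ and functions $v_s$, $s\in[1,4]$, such that $v_s(x)=e^{-s\|x\|_2^2}$ for $\|x\|_2>A_\nu\sqrt n$. Moreover, $\|v_s\|_{k_1}$ and the Euclidean Lipschitz constant of $v_s$ are at most $30^{-n}$.*

*Proof.* **Part 1:** Let $l=\lceil2\nu\rceil+6$. The function $e^{-s\|x\|_2^2}$ is the $l$-fold convolution power $u^{*l}$ of $u(x)=\alpha e^{-ls\|x\|_2^2}$, for some $0<\alpha\le C_\nu^n$. With $\mathbb B_r$ the centered ball of radius $r$,

$$u=\int_0^\infty2\alpha lsr\,e^{-lsr^2}\,\mathbf 1_{\mathbb B_r}\,dr.$$

Let $u_0$ be the part of this integral with $r\le A\sqrt n$, where $A$ is chosen below. Set $v_s=u^{*l}-u_0^{*l}$. This function has the required values for $A_\nu=lA$.

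**Part 2:** We bound the Fourier transform of $v_s$. Let $w(\omega)=\min\{1,\sqrt n/\|\omega\|_2\}$. The transform of $\mathbf 1_{\mathbb B_r}$ is $(2\pi r/\|\omega\|_2)^{n/2}J_{n/2}(r\|\omega\|_2)$, where the Bessel function satisfies $|J_{n/2}|\le1$. The transform is also bounded by $\operatorname{vol}\mathbb B_r\le(2\pi er^2/n)^{n/2}$. Together, these bounds give

$$|\hat{\mathbf 1}_{\mathbb B_r}|\le C^n(1+r/\sqrt n)^nw^{n/2}\le C^ne^{r^2}w^{n/2}.$$

Integrating over $r$ yields $|\hat u|,|\hat u_0|\le C_\nu^nw^{n/2}$ and $|\hat u-\hat u_0|\le C_\nu^ne^{-A^2n}w^{n/2}$. Hence

$$|\hat v_s|=|\hat u^l-\hat u_0^l|\le C_\nu^ne^{-A^2n}w^{ln/2}. \tag{5.4}$$

**Part 3:** The spectral density of $k_1$ is

$$S(\omega)=\int_0^\infty(4\pi t)^{-n/2}e^{-\|\omega\|_2^2/(4t)}p_\nu(t)\,dt.$$

Restricting the integral to $[w^{-2},2w^{-2}]$ shows that $S\ge C_\nu^{-n}w^{n+2\nu}$. For every $p\ge2n$, polar coordinates give

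$$\int w^pd\omega=\frac p{p-n}\operatorname{vol}\mathbb B_{\sqrt n}\le C^n.$$

We have $\|v_s\|_{k_1}^2\le\int|\hat v_s|^2/S$, and the Lipschitz constant of $v_s$ is at most $\sqrt n\int|\hat v_s|/w$. After inserting (5.4), the exponents of $w$ in these integrals are $ln-n-2\nu$ and $ln/2-1$. Both are at least $2n$. The norm and the Lipschitz constant are therefore at most $C_\nu^ne^{-A^2n}$. It remains to choose $A$ large enough, depending only on $\nu$. ∎

## 5.2 Theoretical Analysis

**Theorem 3.** *Let $\nu>0$ and $B\ge B_\nu$, and let $k$ be the Matérn kernel with the length scale given by (5.1).*

1. *If $q\ge150$ and $D\le n$, every correct deterministic algorithm needs $N\ge(en/D)^{D/C}$ samples in the worst case.*
2. *Every correct deterministic or randomized algorithm needs $N\ge(D/(C_\nu n))^{n/2}$ samples in the worst case.*

*Proof.* **Part 1:** For the first statement, put $T=nt_0=mq^2/64$. Suppose that the algorithm, run on $f=0$, queries a set $X$ of $N\le(32n/D)^{T/16}$ points.

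In the RKHS of $G_{st_0}$, let $u_{s,z}$ be the orthogonal projection of $G_{st_0}(\cdot,z)$ onto the span of the kernel translates at $X$. It interpolates $G_{st_0}(\cdot,z)$ on $X$. Denote its norm by $\eta_s(z)\le1$.

Let $z$ be a uniformly random vertex of $\mathcal X$. The projection has rank at most $N$. Hence $\mathbb E\eta_s(z)^2$ is at most the sum of the $N$ largest eigenvalues of $\mathbb E[G_{st_0}(\cdot,z)\otimes G_{st_0}(\cdot,z)]$. The nonzero eigenvalues are those of the $n$-th tensor power of

$$\frac12\begin{pmatrix}1&e^{-st_0}\\e^{-st_0}&1\end{pmatrix}.$$

They equal $p^j(1-p)^{n-j}$ with multiplicity $\binom nj$, where $p=(1-e^{-st_0})/2$.

For $s\in[1,4]$, we have $t_0/4\le p\le2t_0\le D/(32n)$. We split the eigenvalues at $j=T/8\le np/2$ and use Chernoff's bound:

$$\mathbb E\eta_s(z)^2\le\mathbb P\big(\operatorname{Bin}(n,p)\le T/8\big)+N\Big(\frac D{32n}\Big)^{T/8}\le2e^{-T/32}\le10^{-4m}.$$

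The last step uses $q\ge150$. Some vertex $z$ therefore satisfies

$$\int_1^4\eta_s(z)\,ds\le3\cdot100^{-m}\le30^{-m}.$$

**Part 2:** For this vertex, set $v=\int_1^4a(s)u_{s,z}\,ds$. Then $|v(z)|\le0.3^m$. By (2.2), the Euclidean Lipschitz constant of $v$ is at most $0.3^m\sqrt{8m\tau}\le\sqrt\tau$. Together with (5.3), this shows that $v$ is a corrector at $z$.

By (5.2), $v$ agrees with $\varphi_z$ on $X$. The functions $f_z$ and $-f_z$ of Lemma 3 thus vanish on $X$ and produce the same output. They differ by more than $2\bar\epsilon$ at $z$, so the algorithm is not correct. Since $T\ge D/640$, the first statement follows.

**Part 3:** For the second statement, let $z\in\mathcal X$ be arbitrary and set

$$v(x)=\int_1^4a(s)\,v_s\big(\sqrt{t_0}(x-z)\big)\,ds.$$

By Lemma 4 and $m\le n$, we have $|v(z)|\le\|v\|_k\le0.3^m$. The Euclidean Lipschitz constant of $v$ is at most $0.3^m\sqrt{m\tau}\le\sqrt\tau$. Hence $v$ is a corrector at $z$. The resulting function $f_z$ vanishes outside the ball of radius $A_\nu\sqrt{n/t_0}$ around $z$. This ball has volume $V\le(C_\nu n/D)^{n/2}$.

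Let the ground truth be $\pm f_z$, with a uniformly random sign and $z$ uniform on $\mathcal X$. Fix the random choices of the algorithm, and consider the at most $N$ points that it queries for $f=0$. With probability at least $1-NV$, all of them miss the ball. The output then does not depend on the sign, and it violates (1.1) for at least one sign. Correctness requires $(1-NV)/2\le\frac13$, i.e., $N\ge1/(3V)$. ∎

**Proposition 4.** *Let $k=G_{1/n}$, let $q,B\ge20$, and let $n$ exceed a sufficiently large absolute constant. Then every correct randomized algorithm needs more than $n/2$ samples.*

*Proof.* For $a\in\mathbb R^n$, let $f_a(x)=\sqrt{2/n}\,a^\top x\,e^{-\|x\|_2^2/n}$. The power series of $e^{2x^\top x'/n}$ shows that $\|f_a\|_k\le\|a\|_2$. By (2.2), $f_a$ is $\sqrt2\|a\|_2$-Lipschitz in the maximum norm. Evaluating at a suitable vertex gives $\sup|f_a|\ge\|a\|_1/(2\sqrt n)$.

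Take $a=12\bar\epsilon\gamma/\sqrt n$. With probability $1-\mathcal O(1/n)$, we have $\|a\|_2\le14\bar\epsilon$, and then Assumption 2 holds.

Each query is a linear functional of $\gamma$. Condition on the random choices of the algorithm and on its at most $n/2$ answers. Then $\gamma$ is distributed as $\bar\gamma+\Pi\gamma'$, where $\bar\gamma$ is fixed, $\gamma'$ is standard Gaussian, and $\Pi$ is an orthogonal projection of rank at least $n/2$. If $\|\Pi\gamma'\|_1>n/6$, no output satisfies (1.1) for both of the equally likely vectors $\bar\gamma\pm\Pi\gamma'$.

Finally, $\mathbb E\|\Pi\gamma'\|_1=\sqrt{2/\pi}\sum_i\sqrt{\Pi_{ii}}\ge n/3$. The variance is at most $n$ by the Gaussian Poincaré inequality. By Chebyshev's inequality, the algorithm fails on an admissible function with probability at least $\frac12-\mathcal O(1/n)$. For large $n$, this exceeds $\frac13$. ∎

**Remark 3.** The second statement of Theorem 3 has three consequences.

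- If $\ln B\ge n$, then $(q/C_\nu)^n$ samples are necessary. A Lipschitz bound alone therefore cannot beat the rate of [1].
- If $B$ is fixed and $q$ is a sufficiently large multiple of $\sqrt n$, then $e^n$ samples are necessary. A norm bound alone is therefore not enough either.
- For large $q$ and $n=\lfloor q^2\ln B/(e^2C_\nu)\rfloor$, at least $e^n$ samples are necessary. Any bound of the form $n\,\Psi(q,B)$ under Assumption 3 must thus have $\Psi(q,B)\ge B^{q^2/C}$ for large $q$ and $B$. In this sense, the exponent in (4.7) is optimal up to a factor of order $\ln(2q)$.

# 6 Summary and Outlook

Lipschitz continuity reduces uniform approximation to the estimation of local means, and a radial RKHS norm bound allows these means to be inferred from few samples. For fixed $L/\bar\epsilon$ and $\bar\Gamma/\bar\epsilon$, this replaces the exponential sample bound of [1, Theorem 4] by a polynomial one for deterministic algorithms. For Gaussian scale mixtures, randomization makes the bound linear in $n$. In the worst case over kernels, the deterministic exponent is optimal up to a constant factor, and linear growth cannot be improved.

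These results concern the growth in the dimension. The constants are large, and we do not claim a practical gain on low-dimensional benchmarks. For a fixed dimension and a fixed smooth kernel, the classical rates in $\bar\epsilon$ remain better. The lower bounds use length scales that depend on $n$, $q$, and $B$, so a particular kernel can be easier. The guarantees also require valid bounds $L$ and $\bar\Gamma$, and we have not studied how these grow with $n$ for concrete MPC schemes.

It remains open whether the linear bound holds for all radial kernels, and whether the factor $\ln(2q)$ in (4.7) can be removed.
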